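\documentclass[11pt]{article}

\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\title{A short proof of the iteration bound for the inexact infeasible arc-search interior-point method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We give a short, self-contained proof of the $O(n^{1.5}\log(1/\zeta))$ iteration bound of Iida and Yamashita
  for their inexact infeasible arc-search interior-point method for linear optimization.

  The original analysis treats the three conditions on the step size one at a time.
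  We show that the vector of complementarity products on the arc is a convex combination of the current one and a well-centered vector,
  which gives all three conditions at once.
  The estimates needed for this come from two elementary inequalities for a single norm.

  The constant in the bound is explicit.
  The proof also shows that the second linear system of each iteration can be solved with a tolerance more than $n^{1.5}$ times larger.
\end{abstract}

\section{Introduction}
Interior-point methods (IPMs) have been a principal tool for linear optimization problems (LOPs)
since the work of Karmarkar~\cite{karmarkar}.
Infeasible IPMs, which can start from any positive point,
were shown to converge by Kojima et al.~\cite{kmm},
and polynomial bounds were obtained by Zhang~\cite{zhang} and Mizuno~\cite{mizuno}.

Inexact infeasible IPMs accept approximate solutions of the Newton systems.
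Mizuno and Jarre~\cite{mizunojarre} proved an $O(n^2L)$ iteration bound for a method of this kind,
where $n$ is the number of variables and $L$ is the input length.
In \cite{monteiro,aljeiroudi,mft},
the error of the linear solver is moved into the complementarity equation, so that it does not affect the linear constraints.
These methods search along a straight line.

Another line of research uses second derivatives to take longer steps.
For exact directions,
Zhang and Zhang~\cite{zhangzhang} obtained a bound with the factor $n^{1.5}$ for an infeasible method of Mehrotra's type.
Yang~\cite{yang2011} introduced the search along an ellipsoidal arc,
which has since been developed for infeasible starting points~\cite{yangyamashita,yangbook},
convex optimization~\cite{yang2023} and semidefinite optimization~\cite{yamashitayang}.

Iida and Yamashita~\cite{iy} joined these two lines in an inexact infeasible arc-search IPM (II-arc).
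Their main theorem~\cite[Theorem~4.2]{iy} states that II-arc reaches accuracy $\zeta$ in $O(n^{1.5}\log(1/\zeta))$ iterations,
and we know of no proof of it other than theirs.
That proof bounds the iterates, the two derivatives and their products with four successive constants.
It then derives a separate step size for each of three acceptance conditions.

In this paper, we prove the same theorem with much less computation.
As in \cite{zhangzhang,iy},
the exponent arises because the first and second derivatives have sizes $O(n)$ and $O(n^2)$,
and the second derivative cancels the quadratic term along the arc.
The proof is shorter for two reasons.
\begin{enumerate}
  \item
        For small $t=\sin(\alpha)$, we write the complementarity products at the angle $\alpha$ as
        \[
          x(\alpha)\circ s(\alpha)=(1-t)\,x\circ s+t\mu w,
        \]
        where $\mu$ is the duality measure and all elements of $w$ lie in one short interval.
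        Every acceptance condition can be read from this formula.
        No separate expansion of the duality gap and no comparison of three step sizes are needed.
  \item
        We measure a primal and a dual direction together in one norm.
        Both derivatives are then bounded by the same inequality, which holds for any pair with a nonnegative inner product.
        No norm of the iterate or of its distance to an optimal solution has to be estimated.
\end{enumerate}

Several ingredients are known, and we reprove them so that the proof relies on no cited result.
Lemma~\ref{lem:mnes} is \cite[Lemmas~4.1 and 4.2]{mft} with the $\ell_1$ norm in place of the infinity norm,
and Lemma~\ref{lem:invariant} is standard.
The comparison of the iterate with a convex combination of the initial point and an optimal solution
is the classical device of infeasible IPMs~\cite{kmm,mizuno};
see \cite[Lemmas~6.3 and 6.5]{wright}, and \cite{roos} for estimates similar to our \eqref{eq:Jbar}.
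The expansion of the products along the arc is due to Yang~\cite{yangbook}.
It is used in \cite{iy}, and \cite[Lemma~3.1]{yamashitayang} expresses it through a bilinear cross term.
Describing a step by its effect on the vector $x\circ s$ is the viewpoint of target-following methods~\cite{jansen}.

Section~\ref{sec:prelim} fixes the problem and the assumptions, and Section~\ref{sec:method} recalls II-arc.
The whole proof is in Section~\ref{sec:proof}.
Section~\ref{sec:conclusion} gives concluding remarks, and the appendix applies the argument to the line-search method.

\subsection{Notations}
We write $e$ for the all-ones vector and $p\circ q$ for the elementwise product.
The diagonal matrices formed from $x$ and $s$ are $X$ and $S$.
For an index set $B$, a subscript $B$ selects the corresponding elements of a vector, columns of $A$, or principal submatrix of a diagonal matrix.
A norm without a subscript is Euclidean, and we freely use $\norm{p}_\infty\le\norm{p}\le\norm{p}_1$.

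\section{Preliminaries}
\label{sec:prelim}
For $A\in\Real^{m\times n}$, $b\in\Real^m$ and $c\in\Real^n$, the LOP and its dual are
\[
  \min\{c^\top x \mid Ax=b,\ x\ge0\},\qquad
  \max\{b^\top y \mid A^\top y+s=c,\ s\ge0\}.
\]
The residuals and the duality measure of a point $(x,y,s)$ are
\[
  r_b=Ax-b,\qquad r_c=A^\top y+s-c,\qquad \mu=x^\top s/n,
\]
and we put $r=(r_b,r_c)$.
The point is called $\zeta$-optimal if $(x,s)\ge0$, $\mu\le\zeta$ and $\norm{r}\le\zeta$.
An optimal solution has $r=0$ and $x\circ s=0$.

\begin{assumption}
  \label{ass:omega}
  There is an optimal solution $(x^*,y^*,s^*)$, and $\omega>0$ satisfies $\norm{(x^*,s^*)}_\infty\le\omega$.
\end{assumption}
\begin{assumption}
  \label{ass:rank}
  The rows of $A$ are linearly independent.
\end{assumption}
These follow from the assumptions of \cite{iy}, where $\omega\ge1$ bounds every optimal solution.
The $k$th iterate is $(x^k,y^k,s^k)$, with residual $r^k$ and duality measure $\mu_k$.
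The method starts from
\begin{equation}
  \label{eq:initial}
  (x^0,y^0,s^0)=\omega(e,0,e),\qquad \mu_0=\omega^2.
\end{equation}

\section{The II-arc method}
\label{sec:method}
This section restates \cite[Algorithm~1]{iy}.
Its parameters $\gamma_1,\sigma,\beta\in(0,1)$ and $\eta\ge0$ are independent of $n$ and satisfy
\begin{equation}
  \label{eq:parameters}
  (1-\gamma_1)\sigma>(1+\gamma_1)\eta,\qquad \sigma+\eta<\beta.
\end{equation}
(A further parameter $\gamma_2$ in \cite{iy} does not affect the iterates.)

Let $(x,y,s)$ be the current iterate, with $(x,s)>0$, and put $D=X^{1/2}S^{-1/2}$.
The method approximately solves two systems of the form
\begin{equation}
  \label{eq:newton}
  A\Delta x=f_1,\qquad A^\top\Delta y+\Delta s=f_2,\qquad S\Delta x+X\Delta s=f_3
\end{equation}
by the modified normal equation system (MNES).
Choose an index set $B$ for which $A_B$ is square and nonsingular, and let
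\[
  M=AD^2A^\top,\qquad P=(A_BD_B)^{-1},\qquad \rho=f_1+AD^2f_2-AS^{-1}f_3.
\]
The linear solver may return any $z$ whose error $\hat r=PMP^\top z-P\rho$ satisfies
\begin{equation}
  \label{eq:tolerance}
  \norm{\hat r}\le\eta\sqrt{\mu/n}.
\end{equation}
With $v_B=D_B\hat r$ and $v_i=0$ for $i\notin B$, the inexact solution of \eqref{eq:newton} is
\begin{equation}
  \label{eq:recover}
  \Delta y=P^\top z,\qquad \Delta s=f_2-A^\top\Delta y,\qquad \Delta x=S^{-1}f_3-D^2\Delta s-v.
\end{equation}

The first derivative $(\dot x,\dot y,\dot s)$ is the inexact solution for $(f_1,f_2,f_3)=(r_b,r_c,x\circ s-\sigma\mu e)$.
The second derivative $(\ddot x,\ddot y,\ddot s)$ is the one for $(f_1,f_2,f_3)=(0,0,-2\dot x\circ\dot s)$.
They define the arc
\begin{equation}
  \label{eq:arc}
  (x(\alpha),y(\alpha),s(\alpha))
  =(x,y,s)-(\dot x,\dot y,\dot s)\sin(\alpha)+(\ddot x,\ddot y,\ddot s)(1-\cos(\alpha)).
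\end{equation}
Let $\mu(\alpha)=x(\alpha)^\top s(\alpha)/n$.
We call $\alpha\in(0,\pi/2]$ \emph{admissible} if $(x(\alpha),s(\alpha))\ge0$ and
\begin{subequations}
  \label{eq:conditions}
  \begin{align}
    x(\alpha)\circ s(\alpha) & \ge\gamma_1\mu(\alpha)e, \label{eq:G}           \\
    \mu(\alpha)              & \ge(1-\sin(\alpha))\mu, \label{eq:g}            \\
    \mu(\alpha)              & \le(1-(1-\beta)\sin(\alpha))\mu. \label{eq:h}
  \end{align}
\end{subequations}

\begin{algorithm}[ht]
  \caption{II-arc~\cite{iy}}
  \label{alg:arc}
  \begin{algorithmic}[1]
    \Require $\zeta>0$, parameters satisfying \eqref{eq:parameters}, and the point \eqref{eq:initial}.
    \For{$k=0,1,2,\dots$}
    \State If $(x^k,y^k,s^k)$ is $\zeta$-optimal, return it.
    \State Compute the two derivatives at $(x^k,y^k,s^k)$ by \eqref{eq:tolerance} and \eqref{eq:recover}.
    \State Let $\alpha_k$ be the largest admissible angle.
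    \State Let $(x^{k+1},y^{k+1},s^{k+1})$ be the point \eqref{eq:arc} at $\alpha=\alpha_k$.
    \EndFor
  \end{algorithmic}
\end{algorithm}

The inequalities \eqref{eq:conditions} are the conditions $G_i^k,g^k,h^k\ge0$ of \cite{iy}.
There, the sign condition is not listed in the step rule but is asserted as a consequence~\cite[Lemma~3.1]{iy}.
We list it because \eqref{eq:conditions} involves only the products $x_i(\alpha)s_i(\alpha)$.
This loses no generality.
The method of \cite{iy} can form $D$, or stop, only at a nonnegative point,
and whenever the largest angle satisfying \eqref{eq:conditions} gives such a point, it is also the largest admissible angle.

\section{Theoretical proof}
\label{sec:proof}
We begin by locating the error of the linear solver.

\begin{lemma}
  \label{lem:mnes}
  The vectors \eqref{eq:recover} satisfy the first two equations of \eqref{eq:newton}, and
  \[
    S\Delta x+X\Delta s=f_3-\varepsilon\quad\text{with}\quad \norm{\varepsilon}_1\le\sqrt{n\mu}\,\norm{\hat r}.
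  \]
\end{lemma}
\begin{proof}
  Since $M\Delta y=\rho+P^{-1}\hat r=\rho+Av$, we have
  $A\Delta x=AS^{-1}f_3-AD^2f_2+M\Delta y-Av=f_1$.
  The other two equations are immediate from \eqref{eq:recover}, with $\varepsilon=Sv$.
  The nonzero part of $\varepsilon$ is $(X_BS_B)^{1/2}\hat r$, so the Cauchy--Schwarz inequality gives the bound.
\end{proof}

By Lemma~\ref{lem:mnes} and \eqref{eq:tolerance}, the two derivatives satisfy
\begin{subequations}
  \label{eq:derivatives}
  \begin{align}
    S\dot x+X\dot s   & =x\circ s-\sigma\mu e-\varepsilon_1, & \norm{\varepsilon_1}_1 & \le\eta\mu, \label{eq:first}      \\
    S\ddot x+X\ddot s & =-2\dot x\circ\dot s-\varepsilon_2,  & \norm{\varepsilon_2}_1 & \le n^{1.5}\mu. \label{eq:second}
  \end{align}
\end{subequations}
The bound on $\varepsilon_2$ is much weaker than what \eqref{eq:tolerance} provides, but it is all that we use.

\begin{lemma}
  \label{lem:invariant}
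  With $\nu_k=\prod_{j<k}(1-\sin(\alpha_j))\in[0,1]$, every iterate satisfies
  \[
    r^k=\nu_kr^0,\qquad \nu_k\mu_0\le\mu_k,\qquad x^k\circ s^k\ge\gamma_1\mu_ke.
  \]
  Moreover, $(x^k,s^k)>0$ unless the algorithm stops at this iterate.
\end{lemma}
\begin{proof}
  The three relations hold for $k=0$.
  The first two equations of \eqref{eq:newton} show that a step multiplies the residual by $1-\sin(\alpha_k)$,
  so the relations are preserved by \eqref{eq:g} and \eqref{eq:G}.
  If $\mu_k=0$, then $\nu_k=0$ and $r^k=0$, and the algorithm stops.
  Otherwise $x^k\circ s^k>0$, and $(x^k,s^k)\ge0$ gives $(x^k,s^k)>0$.
\end{proof}

The core of the analysis is a uniform range of admissible angles.
Define
\begin{equation}
  \label{eq:constants}
  K=\frac{7n}{\gamma_1},\qquad
  \delta=\min\left\{\frac{1-\gamma_1}{1+\gamma_1}\,\sigma,\ \beta-\sigma\right\}-\eta,\qquad
  \hat\alpha=\arcsin\left(\frac{\delta}{3K^{1.5}}\right).
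\end{equation}
By \eqref{eq:parameters}, we have $0<\delta<1$.

\begin{proposition}
  \label{prop:step}
  At each iterate where Algorithm~\ref{alg:arc} does not stop, every $\alpha\in(0,\hat\alpha]$ is admissible.
\end{proposition}

Two lemmas precede the proof.
We fix such an iterate and drop the index $k$.
For a pair $d=(p,q)\in\Real^n\times\Real^n$, define a linear map and a norm by
\[
  Jd=Sp+Xq,\qquad \norm{d}_D=\frac{1}{\sqrt\mu}\norm{(D^{-1}p,\,Dq)}.
\]

\begin{lemma}
  \label{lem:norm}
  For any pairs $d=(p,q)$ and $d'=(p',q')$,
  \begin{align}
    \norm{p\circ q'+p'\circ q}_1 & \le\mu\norm{d}_D\norm{d'}_D, \label{eq:product}                                        \\
    \norm{d}_D                   & \le\frac{\norm{Jd}_1}{\sqrt{\gamma_1}\,\mu}\qquad\text{if }p^\top q\ge0. \label{eq:inverse}
  \end{align}
\end{lemma}
\begin{proof}
  For \eqref{eq:product}, apply the Cauchy--Schwarz inequality to the elementwise absolute values of $(D^{-1}p,Dq)$ and $(Dq',D^{-1}p')$.
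  If $p^\top q\ge0$, then $x\circ s\ge\gamma_1\mu e$ gives
  \[
    \mu\norm{d}_D^2\le\norm{D^{-1}p+Dq}^2=\norm{(XS)^{-1/2}Jd}^2\le\frac{\norm{Jd}_1^2}{\gamma_1\mu}.\qedhere
  \]
\end{proof}

\begin{lemma}
  \label{lem:size}
  The pairs $\dot d=(\dot x,\dot s)$ and $\ddot d=(\ddot x,\ddot s)$ satisfy $\|\dot d\|_D\le K$ and $\|\ddot d\|_D\le K^2$.
\end{lemma}
\begin{proof}
  We use three times that the null space of $A$ is orthogonal to the range of $A^\top$.
  Let
  \[
    (\bar x,\bar y,\bar s)=\nu(x^0,y^0,s^0)+(1-\nu)(x^*,y^*,s^*),\qquad
    \bar d=(\bar x-x^*,\ \bar s-s^*).
  \]
  Then $\bar d=\nu(\omega e-x^*,\omega e-s^*)\ge0$.
  By Lemma~\ref{lem:invariant}, the points $(\bar x,\bar y,\bar s)$ and $(x,y,s)$ have the same residual,
  so $(x-\bar x)^\top(s-\bar s)=0$.
  Since $x_i^*s_i^*=0$, one of $\bar x_i,\bar s_i$ equals $\nu\omega$ and the other is at most $\omega$,
  so $\bar x^\top\bar s\le n\nu\mu_0\le n\mu$.
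  From $0\le\bar d\le(\bar x,\bar s)$, we obtain
  \begin{equation}
    \label{eq:Jbar}
    \|J\bar d\|_1\le s^\top\bar x+x^\top\bar s=x^\top s+\bar x^\top\bar s\le2n\mu.
  \end{equation}
  By \eqref{eq:first} and $\sigma+\eta<1$, we also have $\|J\dot d\|_1\le2n\mu$.

  The two halves of $\dot d-\bar d$ are orthogonal, because
  $A(\bar x-x^*)=r_b=A\dot x$ and $A^\top(\bar y-y^*)+(\bar s-s^*)=r_c=A^\top\dot y+\dot s$.
  Thus \eqref{eq:inverse} applies to $\dot d-\bar d$ as well as to $\bar d\ge0$, and
  \[
    \|\dot d\|_D\le\|\dot d-\bar d\|_D+\|\bar d\|_D
    \le\frac{\|J\dot d\|_1+2\|J\bar d\|_1}{\sqrt{\gamma_1}\,\mu}\le\frac{6n}{\sqrt{\gamma_1}}\le K.
  \]
  Finally, $A\ddot x=0$ and $\ddot s=-A^\top\ddot y$, so \eqref{eq:inverse} applies to $\ddot d$.
  Using \eqref{eq:second}, and \eqref{eq:product} with $d=d'=\dot d$, we get
  \[
    \|\ddot d\|_D\le\frac{\|\dot d\|_D^2+n^{1.5}}{\sqrt{\gamma_1}}\le\frac{37n^2}{\gamma_1^{1.5}}\le K^2.\qedhere
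  \]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
  Put $t=\sin(\alpha)$ and $u=1-\cos(\alpha)$, so that $t^2=2u-u^2$ and $0\le u\le t^2$.
  Multiplying out \eqref{eq:arc}, we find
  \begin{align*}
    x(\alpha)\circ s(\alpha)
     & =x\circ s-tJ\dot d+uJ\ddot d+t^2\,\dot x\circ\dot s
    -tu(\dot x\circ\ddot s+\ddot x\circ\dot s)+u^2\,\ddot x\circ\ddot s \\
    [\because\eqref{eq:derivatives}]\quad
     & =(1-t)\,x\circ s+t(\sigma\mu e+\varepsilon_1)+R,
  \end{align*}
  where
  $R=-u\varepsilon_2-tu(\dot x\circ\ddot s+\ddot x\circ\dot s)+u^2(\ddot x\circ\ddot s-\dot x\circ\dot s)$.
  Let $\theta=K^{1.5}t\le\delta/3<1$.
  By \eqref{eq:second}, \eqref{eq:product} and Lemma~\ref{lem:size},
  \[
    \frac{\norm{R}_1}{t\mu}\le n^{1.5}t+K^3t^2+\frac{K^4+K^2}{2}\,t^3\le\theta+\theta^2+\theta^3\le\delta.
  \]
  Together with $\norm{\varepsilon_1}_1\le\eta\mu$, this shows that
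  \begin{equation}
    \label{eq:key}
    x(\alpha)\circ s(\alpha)=(1-t)\,x\circ s+t\mu w\quad\text{with}\quad\norm{w-\sigma e}_\infty\le\eta+\delta.
  \end{equation}

  Put $\lambda=\sigma+\eta+\delta$.
  The choice of $\delta$ gives $\lambda\le\beta$ and $\sigma-\eta-\delta\ge\gamma_1\lambda$.
  Hence all elements of $w$, and also their mean $\bar w$, lie in $[\gamma_1\lambda,\lambda]\subset(0,\beta]$.
  Averaging \eqref{eq:key} gives $\mu(\alpha)=(1-t+t\bar w)\mu$, which proves \eqref{eq:g} and \eqref{eq:h}.
  Inserting $x\circ s\ge\gamma_1\mu e$ and $w\ge\gamma_1\bar we$ into \eqref{eq:key} proves \eqref{eq:G}.
  Lastly, the products \eqref{eq:key} are positive for all $\alpha\in(0,\hat\alpha]$,
  so by continuity no element of $(x(\alpha),s(\alpha))$ changes sign on $[0,\hat\alpha]$.
\end{proof}

The iteration bound now follows.

\begin{theorem}[{\cite[Theorem~4.2]{iy}}, with an explicit constant]
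  \label{thm:main}
  Under Assumptions~\ref{ass:omega} and \ref{ass:rank}, Algorithm~\ref{alg:arc} is well defined.
  Unless the initial point is already $\zeta$-optimal, it returns a $\zeta$-optimal solution after at most
  \[
    \left\lceil\frac{3\,(7n/\gamma_1)^{1.5}}{(1-\beta)\,\delta}\,
    \log\frac{\max\{\mu_0,\norm{r^0}\}}{\zeta}\right\rceil
    =O\left(n^{1.5}\log\frac{\max\{\mu_0,\norm{r^0}\}}{\zeta}\right)
  \]
  iterations.
\end{theorem}
\begin{proof}
  By Proposition~\ref{prop:step}, the admissible angles in $[\hat\alpha,\pi/2]$ form a nonempty compact set.
  Hence $\alpha_k$ exists and $\alpha_k\ge\hat\alpha$.
  Lemma~\ref{lem:invariant} and \eqref{eq:h} then give
  \[
    \nu_k\le\mu_k/\mu_0\le\exp\bigl(-k(1-\beta)\sin(\hat\alpha)\bigr).
  \]
  Since $r^k=\nu_kr^0$, both $\mu_k$ and $\norm{r^k}$ are at most $\zeta$ once $k$ reaches the stated number.
\end{proof}

The tolerance for the second system entered the proof only through \eqref{eq:second}.
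By Lemma~\ref{lem:mnes}, Theorem~\ref{thm:main} therefore holds with the same constant
if that system is solved only to the accuracy $\norm{\hat r}\le n\sqrt\mu$.

The constant in Theorem~\ref{thm:main} depends on $\gamma_1,\sigma,\eta,\beta$ alone.
For comparison, the constant $C_2$ in \cite[Lemma~4.5]{iy} contains the Euclidean distance
$\max\{\norm{x^0-x^*},\norm{s^0-s^*}\}$, which is at least $\omega\sqrt{n/2}$.
It has to be replaced by the distance in the infinity norm to make $C_2$ independent of $n$.
Estimate \eqref{eq:Jbar} avoids this distance.

\section{Conclusion}
\label{sec:conclusion}
We have proved the $O(n^{1.5}\log(1/\zeta))$ bound for II-arc from two norm inequalities and the representation \eqref{eq:key}.
The proof covers the whole parameter range \eqref{eq:parameters} and every choice of inexact solutions satisfying \eqref{eq:tolerance}.
It also permits a much looser solution of the second system.
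Whether this saves computation time in practice remains to be tested.

\appendix
\section{Appendix: the line-search method}
The line-search method II-line~\cite[Algorithm~2]{iy}, which is based on \cite{mft},
moves to $(x,y,s)-\alpha(\dot x,\dot y,\dot s)$ with $\alpha\in(0,1]$ and uses \eqref{eq:conditions} with $\alpha$ in place of $\sin(\alpha)$.
Lemma~\ref{lem:invariant} and the bound $\|\dot d\|_D\le K$ hold with the same replacement.
In the proof of Proposition~\ref{prop:step}, we now have $t=\alpha$ and $R=t^2\dot x\circ\dot s$,
so $\norm{R}_1/(t\mu)\le K^2t/2$.
Thus \eqref{eq:key} holds for $\alpha\le2\delta/K^2$,
and the rest of the argument gives the $O(n^2\log(1/\zeta))$ bound of \cite[Appendix~A.1]{iy}.

\end{document}
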